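# On the uniform central limit theorem under Ibragimov's mixing condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(X_i)$ be a strictly stationary sequence with marginal distribution $\pi$. Ibragimov showed that a finite second moment suffices for the central limit theorem when the maximal correlations satisfy $\sum_k\rho(2^k)<\infty$. We prove that if in addition $\beta(n)=O((\log n)^{-b})$ for some $b>2$, then every countable class of functions that is Donsker for independent samples from $\pi$ is Donsker for $(X_i)$. No entropy condition is needed, and the bounded law of the iterated logarithm carries over as well. A counterexample shows that at any sufficiently regular rate violating Ibragimov's condition the Donsker property can be lost, even when each square integrable function obeys the central limit theorem.

## 1 Introduction

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary sequence with state space $\mathcal X$ and marginal distribution $\pi$, and let $Y_1,Y_2,\ldots$ be independent with distribution $\pi$. Write

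$$S_n(f)=\sum_{i=1}^n\big(f(X_i)-\pi(f)\big),\qquad T_n(f)=\sum_{i=1}^n\big(f(Y_i)-\pi(f)\big).$$

We ask how much mixing is needed for the limit theorems satisfied by $T_n$ to hold for $S_n$, with no further assumption on the functions being summed.

For one function of a Markov chain, this is the question of whether a second moment suffices. It does for uniformly ergodic chains (Cogburn [7]) and for reversible geometrically ergodic chains (Roberts and Rosenthal [22]). Häggström [13] showed that geometric ergodicity alone is not enough; see also Bradley [3], and Cuny and Lin [9] for recent work. In statistics and in Markov chain Monte Carlo one often needs many functions at once, and that is the case treated here.

Put $\|S_n\|_{\mathcal F}=\sup_{f\in\mathcal F}|S_n(f)|$. All classes $\mathcal F$ will be countable, so that suprema are measurable.

**Definition 1.1** A countable class $\mathcal F\subset L^2(\pi)$ is *Donsker for* $(X_i)$ if $n^{-1/2}S_n$ converges in distribution in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process. It is *$\pi$-Donsker* if the same holds for $n^{-1/2}T_n$.

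Let $\rho(n)$ be the maximal correlation between square integrable functions of $(X_i)_{i\le0}$ and of $(X_i)_{i\ge n}$. Let $\beta(n)$ be the total variation distance between the joint law of these two sequences and the product of their laws. Both positive results above are instances of the following theorem of Ibragimov [14]; see also [5, 23].

**Theorem 1.2** *Suppose that*

$$\sum_{k\ge0}\rho(2^k)<\infty. \tag{1}$$

*Then for each $f\in L^2(\pi)$ the sums $n^{-1/2}S_n(f)$ converge in distribution to a centered, possibly degenerate, normal law. Moreover $\operatorname{Var}S_n(f)\le Cn\operatorname{Var}_\pi(f)$, with $C$ depending only on $\rho(\cdot)$.*

Bradley [4] showed that (1) is essentially the weakest possible rate. Our main result is that the same condition gives the theorem uniformly over every Donsker class, provided that

$$\beta(n)=O\big((\log n)^{-b}\big)\quad\text{for some }b>2. \tag{2}$$

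Write $L(x)=\log\log\max(x,e^e)$ and $a_n=\sqrt{nL(n)}$.

**Theorem 1.3** *Assume (1) and (2). There is a constant $C$, depending only on the mixing coefficients, such that the following hold for every countable class $\mathcal F\subset L^1(\pi)$.*

*(i) If $\mathcal F$ is $\pi$-Donsker, then it is Donsker for $(X_i)$.*

*(ii) If $\limsup\|T_n\|_{\mathcal F}/a_n\le\Lambda$ a.s. for a finite constant $\Lambda$, then $\limsup\|S_n\|_{\mathcal F}/a_n\le C\Lambda$ a.s.*

*(iii) For every $\alpha\in[\frac12,1]$ we have $\sup_nn^{-\alpha}\mathbb E\|S_n\|_{\mathcal F}\le C\sup_nn^{-\alpha}\mathbb E\|T_n\|_{\mathcal F}$.*

In particular, under (1) and (2), a function with values in any separable Banach space obeys the central limit theorem along $(X_i)$ whenever it does so along $(Y_i)$. Stationary reversible geometrically ergodic chains are a special case, since for them both coefficients decay exponentially [20, 22].

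For the uniform law of large numbers, such a transfer is due to Nobel and Dembo [19]. The uniform central limit theorems for mixing sequences known to us need further structure. Arcones and Yu [1] and Doukhan, Massart and Rio [11] impose entropy or bracketing conditions, and the maximal inequalities of Deb and Mukherjee [10] under $\beta$- and $\rho$-mixing also use bracketing. Under (1) alone, Shao and Yu [24] treat the empirical distribution function, and Cuny [8] treats Banach spaces with suitable geometry. For Harris chains there are regeneration methods; see Levental [18] and Chen [6].

One might suspect that (1) enters Theorem 1.3 only to guarantee the central limit theorem for single functions. This is not so.

**Theorem 1.4** *Let $\gamma(n)>0$ be nonincreasing, with $n^{1/4}\gamma(n)$ nondecreasing and $\sum_k\gamma(2^k)=\infty$. There is a stationary sequence on a countable state space with*

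$$\rho(n)=O(\gamma(n)),\qquad\beta(n)=O(e^{-\sqrt n}),$$

*such that $n^{-1/2}S_n(f)$ is asymptotically normal for every $f\in L^2(\pi)$, while for some countable $\pi$-Donsker class $\mathcal F$ the sequence $n^{-1/2}\|S_n\|_{\mathcal F}$ is not tight.*

For instance, the rate $\rho(n)=O(1/\log n)$ is not enough. Condition (2) cannot be deleted either, as a final remark shows. We do not know whether it can be relaxed to $\beta(n)\to0$.

In Section 2 we show that (1) gives approximate independence across random times. In Section 3 we use this to prove a comparison inequality for convex functions. Theorem 1.3 is deduced in Section 4, and Section 5 contains the counterexample. The letter $C$ denotes constants that may change from line to line.

## 2 The stopping times

In this section only (1) is assumed. The first lemma uses the dyadic decomposition of a triangle familiar from the Rademacher–Menshov inequality.

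**Lemma 2.1** *Let $\sigma$ and $\tau$ be positive integer-valued random variables, both defined on an event of probability $u$. Suppose that, for each $s$, the event $\{\sigma=s\}$ is determined by $(X_i)_{i\le s}$ and $\{\tau=s\}$ by $(X_i)_{i\ge s}$. Then for $m\ge2$,*

$$\mathbb P(\tau-\sigma\ge m)\le u^2+2u\sum_{j:\,2^j>m/4}\rho(2^j).$$

**Proof:** Given $s,t$ with $t-s\ge2$, let $j$ be the largest integer with $\lfloor t/2^j\rfloor-\lfloor s/2^j\rfloor\ge2$. This difference is then 2 or 3, so $2^j>(t-s)/4$. The pairs $(s,t)$ are thereby partitioned into products $I\times I'$ of dyadic intervals of length $2^j$ at distance at least $2^j$. For each product,

$$\mathbb P(\sigma\in I,\tau\in I')\le\mathbb P(\sigma\in I)\mathbb P(\tau\in I')+\rho(2^j)\sqrt{\mathbb P(\sigma\in I)\mathbb P(\tau\in I')}.$$

The first terms add up to at most $u^2$. For fixed $j$, each interval occurs at most twice as $I$ and twice as $I'$. By Cauchy–Schwarz, the square roots at that level add up to at most $2u$. $\square$

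By a *subadditive family* we mean nonnegative random variables $N(I)$, indexed by finite intervals of integers, with the following properties:

- $N(I)$ is a function of $(X_i)_{i\in I}$, the same function for all translates of $I$;
- $N(\emptyset)=0$, and $N(I\cup I')\le N(I)+N(I')$ for disjoint adjacent intervals.

Put $N_k=N([1,2^k])$ and $N_k^*=\max_{I\subset[1,2^k]}N(I)$. Let $M_k(t)$ be the largest number of disjoint intervals $I\subset[1,2^k]$ with $N(I)>t$.

The next lemma is an inequality of Hoffmann-Jørgensen type. For $\varphi$-mixing sequences such inequalities go back to Peligrad [21]. Shao's $r$th moment inequality [23] for $\rho$-mixing sequences has a bounded constant when $\sum\rho(2^k)^{2/r}<\infty$, whereas Lemma 2.1 allows us to work under (1).

**Lemma 2.2** *Let $q\ge2$ and $r\ge2q$, and put $\psi(t)=\mathbb E\min(N_0/t,1)^r$. Suppose that positive numbers $t_k$ satisfy, for all $k\ge0$ and $K\ge1$,*

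$$t_{k+1}\ge2^{1/q}t_k,\qquad\mathbb EN_k\le t_k,\qquad2^k\psi(Kt_k)\le1/K. \tag{3}$$

*Then, with $C$ depending only on $q$, $r$ and $\rho(\cdot)$,*

$$\mathbb P(N_k^*>t)\le C(t_k/t)^r+C2^k\psi(t)\qquad\text{for }t>0, \tag{4}$$

$$\mathbb EM_k(t)^r\le C\,\mathbb P(N_k^*>t)\qquad\text{for }t\ge Ct_k. \tag{5}$$

**Proof:** Let $\varepsilon=3^{-r}/2$, and choose $m$ so that the bound in Lemma 2.1 is at most $u^2+\varepsilon u$. Write $u_k(t)=\mathbb P(N_k^*>t)$.

On $\{N_k^*>t\}$, let $\sigma$ be the least $s$ such that $[1,s]$ contains an interval with $N>t$, and let $\tau$ be the greatest $s$ such that $[s,2^k]$ contains one. Suppose that $N(I)>3t$. The parts of $I$ before $\sigma$ and after $\tau$ contribute at most $t$ each, so $\sigma\le\tau$ and $N(I\cap[\sigma,\tau])>t$. Hence either $\tau-\sigma\ge m$, or some single site has $N>t/m$. By Lemma 2.1,

$$u_k(3t)\le3^{-r}u_k(t)+2^k\mathbb P(mN_0>t)\qquad\text{whenever }u_k(t)\le\varepsilon.$$

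Note that $\sum_{i\ge1}3^{-r(i-1)}\mathbb P(mN_0>3^{-i}t)\le C_1\psi(t)$. Iteration therefore shows that if $u_k(z)\le\varepsilon$ for some $z>0$, then

$$u_k(t)\le(z/t)^r+C_12^k\psi(t)\qquad\text{for all }t>0. \tag{6}$$

We claim that $u_k(3Kt_k)\le\varepsilon$ for all $k$, if $K$ is large enough. Fix $j$ with $3^r2^{j-jr/q}\le\varepsilon/2$. For $k<j$ the claim follows from $\mathbb EN_k^*\le2^jt_0$. For $k\ge j$, cut $[1,2^k]$ into $2^j$ equal blocks. Any interval consists of whole blocks and at most two partial ones. Markov's inequality, (6) and induction give

$$u_k(3Kt_k)\le2^ju_{k-j}(Kt_k)+\frac{2^j}K\le2^j\Big(\frac{3t_{k-j}}{t_k}\Big)^r+\frac{C_1+2^j}K\le\varepsilon.$$

This proves the claim, and (4) follows from (6).

For (5), let $t\ge3Kt_k$ and $M=M_k(t)$. Define $\sigma$ and $\tau$ as before, but now requiring $i\ge1$ disjoint intervals with $N>t$. If $M\ge2i+m$ then $\tau-\sigma\ge m$, so $\mathbb P(M\ge2i+m)\le3^{-r}\mathbb P(M\ge i)$. It follows that

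$$\mathbb P\big(M\ge2^l(m+1)-m\big)\le3^{-rl}\,\mathbb P(M\ge1)\qquad(l\ge0),$$

and summation over $l$ gives (5). $\square$

Let $x_k$ and $y_k$ be the larger and the smaller of $N([1,2^k])$ and $N([2^k+1,2^{k+1}])$. We shall need to know that, over all scales together, adjacent blocks are seldom both large.

**Lemma 2.3** *Let $q>2$, $\delta>0$ and $A\ge1$. Suppose that $\mathbb EN_0^q\le1$ and $\mathbb EN_k^q\le A2^k$ for all $k$. Put $t_k=(A2^k)^{1/q}$ and $\theta_k=k^\delta t_k$. Then for $k_0\ge C$,*

$$\sum_{k\ge k_0}2^{-k}\,\mathbb E\big[x_k^{q-1}y_k;\ y_k>2\theta_k\big]\le C+CA/k_0,$$

*where $C$ depends only on $q$, $\delta$ and $\rho(\cdot)$.*

**Proof:** Take $r=2q+2/\delta$. Condition (3) holds because $\psi(t)\le t^{-q}$. For $t\ge\theta_{k_0}$, let $l=l(t)$ be the largest integer with $\theta_l\le t$. Since $y\mathbf 1_{\{y>2\theta\}}\le2\int_\theta^\infty\mathbf 1_{\{y>t\}}dt$, the sum is at most

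$$2\int_{\theta_{k_0}}^\infty\sum_{k\le l}2^{-k}\,\mathbb E[x_k^{q-1};\ y_k>t]\,dt. \tag{7}$$

Fix $t$, and write $N^*=N^*_{l+1}$ and $M=M_{l+1}(t)$. The minimal dyadic subintervals of $[1,2^{l+1}]$ with $N>t$ are disjoint, so there are at most $M$ of them. A binary tree has fewer branch points than leaves. Hence at most $M$ dyadic subintervals have $N>t$ on both halves. By stationarity, the integrand in (7) is at most $2^{-l}\mathbb E[(N^*)^{q-1}M]$.

Put $s=q-\frac12$. Young's inequality gives

$$(N^*/t)^{q-1}M\le(N^*/t)^s\mathbf 1_{\{N^*>t\}}+M^{2q-1}.$$

For large $k_0$ we may apply (5). Integrating the tail bound (4) then yields

$$\mathbb E[(N^*/t)^{q-1}M]\le C\,\mathbb E[(N^*/t)^s;\ N^*>t]\le C(t_l/t)^r+C2^l\,\mathbb E\chi(N_0/t),$$

where $\chi(z)=\min(z^r,z^s)$.

Since $s<q<r$, we have $\int_0^\infty t^{q-1}\chi(N_0/t)\,dt=CN_0^q$. The last term therefore contributes at most $C$ to (7). The other term contributes at most

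$$C\sum_{l\ge k_0}2^{-l}t_l^r\theta_l^{q-r}=CA\sum_{l\ge k_0}l^{-\delta(r-q)}\le CA/k_0.\qquad\square$$

## 3 The convex function

Assume (1) and (2), and fix $p$ and $q$ with $2<p<q<b$. Let $h:\mathcal X\to\mathbb R^d$ be integrable with $\pi(h)=0$, and write $S_n=S_n(h)$ and $T_n=T_n(h)$. Constants in this section depend only on $p$, $q$ and the mixing coefficients. In particular, they do not depend on $d$.

**Proposition 3.1** *Let $B:\mathbb R^d\to\mathbb R$ be convex and Lipschitz, and suppose that*

$$\mathbb EB(v+ah(X_0))\le B(v)+|a|^p\qquad\text{for all }v\in\mathbb R^d\text{ and }|a|\ge1. \tag{8}$$

*Then $\mathbb EB(v+S_n)\le B(v)+Cn$ for all $v$ and $n$.*

To bring Section 2 to bear, we extract a subadditive function from $B$. Put

$$\Delta(v,w)=B(v+w)+B(v-w)-2B(v),\qquad N(v,w)=c\,\sup_{a\ge1}\frac{\Delta(v,aw)^{1/q}}a,$$

$$\Gamma(v;u,w)=B(v+u+w)-B(v+u)-B(v+w)+B(v),$$

where $c^q=2^{-p-1}(1-2^{p-q})$. The function $N$ is finite, and even in $w$.

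**Lemma 3.2** *Let $x$ and $y$ be the larger and the smaller of $N(v,u)$ and $N(v,w)$. Then*

*(a) $N(v,u+w)\le x+y$;*

*(b) $N(v+u,w)\le2(x+y)$;*

*(c) $|\Gamma(v;u,w)|\le Cx^{q-1}y$;*

*(d) if a random vector $Z$ satisfies $\mathbb EB(v+aZ)\le B(v)+K|a|^p$ for all $|a|\ge1$, then $\mathbb EN(v,Z)^q\le K$.*

**Proof:** For (a)–(c) we may take $c=1$. After subtracting an affine function from $B$, we may assume that $\Phi(w)=B(v+w)$ is nonnegative with $\Phi(0)=0$. Then $\Phi(w)\le N(v,w)^q$. Also $N(v,aw)\le|a|N(v,w)$ for $|a|\ge1$.

Convexity of $\Delta(v,\cdot)$ gives

$$\Delta(v,a(u+w))\le a^q\big(\lambda^{1-q}x^q+(1-\lambda)^{1-q}y^q\big)\qquad(a\ge1,\ 0<\lambda<1),$$

and minimizing over $\lambda$ proves (a). Part (b) follows from

$$\Delta(v+u,aw)\le\Phi(u+aw)+\Phi(u-aw)\le2a^q(x+y)^q.$$

For (c), suppose by symmetry that $y=N(v,w)$. The nonnegative convex function $s\mapsto\Phi(u+sw)$ is at most $(2x)^q$ at $s=\pm x/y$. Hence $|\Phi(u+w)-\Phi(u)|\le2^qx^{q-1}y$. (If $y=0$, the function is bounded and therefore constant.) Since $\Phi(w)\le y^q$, we get (c).

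Finally, $N(v,Z)^q\le c^q\sum_{j\ge0}2^{-jq}\Delta(v,2^{j+1}Z)$. Taking expectations proves (d). $\square$

**Proof of Proposition 3.1:** Let $A\ge1$ be the least number such that

$$\mathbb EB(v+aS_{2^k})\le B(v)+A2^k|a|^p\qquad\text{for all }k\ge0,\ v\text{ and }|a|\ge1. \tag{9}$$

It is finite because $B$ is Lipschitz. We shall deduce from (8) and (9) that

$$\mathbb EB(v+S_{2^K})\le B(v)+(C+A/2)2^K\qquad\text{for all }K\text{ and }v. \tag{10}$$

Both (8) and (9) are preserved when $(h,B)$ is replaced by $(ah,|a|^{-p}B)$ with $|a|\ge1$. So (10) will imply that $A\le2C$.

Put $t_k=(A2^k)^{1/q}$, and write $\|\cdot\|_q$ for the $L^q(\mathbb P)$ norm. By Lemma 3.2(d), for every $v$,

$$\|N(v,h(X_0))\|_q\le1,\qquad\|N(v,S_{2^k})\|_q\le t_k. \tag{11}$$

We use a Lindeberg replacement along dyadic blocks. Let $\mu_k$ and $\nu_k$ be the laws of $S_{2^k}$ and $T_{2^k}$. Then $\mu_0=\nu_0$ and

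$$\mu_{k+1}-\nu_{k+1}=(\mu_{k+1}-\mu_k*\mu_k)+(\mu_k+\nu_k)*(\mu_k-\nu_k).$$

Let $Z_j$ have law $(\mu_j+\nu_j)/2$, these vectors being independent of each other and of everything else. Put $V_k=v+\sum_{k<j<K}Z_j$. Iterating the identity, and applying (8) to the terms of $T_{2^K}$ one at a time, we obtain

$$2^{-K}\big(\mathbb EB(v+S_{2^K})-B(v)\big)\le1+\sum_{k<K}2^{-k-1}\,\mathbb Ee_k(V_k), \tag{12}$$

where $e_k(z)=\int B(z+w)\,(\mu_{k+1}-\mu_k*\mu_k)(dw)$.

Fix $k$. Let $U$ and $W$ be the sums of $h(X_i)$ over $[1,2^k]$ and $[2^k+1,2^{k+1}]$. Let $W'$ be the sum over the second block shifted to the right by $g=\lceil2^{k/(2q)}\rceil$, and put $G=W-W'$. By (11) and subadditivity, $\|N(z,G)\|_q\le2g\le4t_k$ for every $z$.

Berbee's lemma [2] provides a copy $W^*$ of $W'$, independent of $U$, such that the event $E=\{W'\ne W^*\}$ has probability at most $\beta(g)$. We have $e_k(z)=\mathbb E\Gamma(z;U,W)-\mathbb E\Gamma(z;U,W^*)$. Lemma 3.2 and the first inequality in (11) give the crude bound

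$$e_k(z)\le C2^{kq}, \tag{13}$$

which does not involve $A$. For large $k$ we write instead

$$e_k(z)=\mathbb E[B(z+U+W)-B(z+U+W')]-\mathbb E[\Gamma(z;U,W^*);E]+\mathbb E[\Gamma(z;U,W');E] \tag{14}$$

and estimate the three terms in turn.

The first term equals $\mathbb E\Gamma(z;U+W',G)+\mathbb EB(z+G)-B(z)$. Since $G$ is centered, Jensen's inequality gives $\mathbb EB(z+G)-B(z)\le\mathbb E\Delta(z,G)\le Cg^q$. By Lemma 3.2(c) and Hölder's inequality, the first term is at most

$$Ct_k^{q-1}g\le CA2^k\,2^{-k/(2q)}.$$

For the second term, note that

$$|\Gamma(z;U,W^*)|\le CN(z,U)^{q-1}N(z,W^*)+CN(z,U)N(z,W^*)^{q-1}.$$

By independence, the right-hand side has $L^{q/(q-1)}$ norm at most $CA2^k$. The second term is therefore at most $CA2^k\beta(g)^{1/q}\le CA2^kk^{-b/q}$.

In the third term we take $z=V_k$, and move the base point to $V_0$ so that it is the same at all scales. Put $D_k=N(V_k,V_0-V_k)$. The vector $V_0-V_k=Z_1+\cdots+Z_k$ is independent of $V_k$. Hence (8), (9) and Lemma 3.2(d) give $\mathbb ED_k^q\le2A2^k$. Two applications of Lemma 3.2(b) show that

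$$N(V_k,w)\le8D_k+2N(V_0,w)\qquad\text{for all }w.$$

Let $x_k$ and $y_k$ be the larger and the smaller of $N(V_0,U)$ and $N(V_0,W)$, and let $\eta=D_k+N(V_0,G)$. Fix $\delta=\frac12(b/q-1)$ and put $\theta_k=k^\delta t_k$. Then

$$
\begin{aligned}
|\Gamma(V_k;U,W')|&\le C(x_k+\eta)^{q-1}(y_k+\eta)\\
&\le Cx_k^{q-1}y_k\mathbf 1_{\{y_k>2\theta_k\}}+C(x_k+\eta)^{q-1}(\theta_k+\eta).
\end{aligned} \tag{15}
$$

Since $D_k$ is independent of $E$, Hölder's inequality bounds the expectation over $E$ of the last term by

$$Ct_k^{q-1}\big(\theta_k\beta(g)^{1/q}+g\big)\le CA2^k\big(k^{\delta-b/q}+2^{-k/(2q)}\big).$$

Conditionally on $V_0$, the variables $N(V_0,\sum_{i\in I}h(X_i))$ form a subadditive family satisfying (11). So Lemma 2.3 applies to the other term of (15).

Using (13) for $k<k_0$ and (14) for $k\ge k_0$, we find that the right-hand side of (12) is at most

$$C2^{k_0q}+CA\Big(\frac1{k_0}+\sum_{k\ge k_0}\big(k^{\delta-b/q}+2^{-k/(2q)}\big)\Big).$$

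The series converges, so a large fixed $k_0$ gives (10). Thus $A\le C$.

For general $n$, write $S_n=\sum_jS^{(j)}$, where the $S^{(j)}$ are sums over blocks of distinct lengths $2^j$. Take weights $\lambda_j$ proportional to $2^{j/p}$ with sum 1. Convexity and (9) give

$$\mathbb EB(v+S_n)\le\sum_j\lambda_j\,\mathbb EB(v+S^{(j)}/\lambda_j)\le B(v)+A\Big(\sum_j2^{j/p}\Big)^p\le B(v)+Cn.\qquad\square$$

## 4 The limit theorems

We now smooth the supremum norm so that it satisfies (8). Let $G(t)$ be geometric on $\{0,1,\ldots\}$ with mean $t$, independent of $(Y_i)$. For a countable class $\mathcal F\subset L^1(\pi)$, put

$$R(t)=\mathbb E\|T_{G(t)}\|_{\mathcal F},\qquad\Sigma_n=\sum_{j\ge0}2^jR(n2^{-pj}).$$

**Proposition 4.1** *Under (1) and (2), we have $\mathbb E\|S_n\|_{\mathcal F}\le C\Sigma_n$. The same bound holds for a sum of independent copies of $S_l$ of total length at most $n$.*

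**Proof:** By monotone convergence we may take $\mathcal F$ finite, and we may assume $\Sigma_n>0$. Let $h=(f-\pi(f))_{f\in\mathcal F}$, and let $\|\cdot\|$ be the maximum norm.

Put $n_j=n2^{-pj}$. Let $Z_j^+$ and $Z_j^-$ be copies of $T_{G(n_j)}(h)$, all independent, and define

$$Z=\sum_{j\ge0}2^j(Z_j^+-Z_j^-),\qquad B(v)=\mathbb E\|v+Z\|.$$

The series converges in $L^1$, since $R(t)\le t\,\pi(\|h\|)$. The function $B$ is convex and Lipschitz, with $B(v)\ge\|v\|$ and $B(0)\le2\Sigma_n$.

For a function $\phi$ of at most linear growth, the lack of memory of the geometric law gives

$$\mathbb E\phi(G(t)+1)-\mathbb E\phi(G(t))=t^{-1}\big(\mathbb E\phi(G(t))-\phi(0)\big).$$

Apply this to the number of terms in $Z_j^\pm$. By the triangle inequality,

$$\mathbb EB(v\pm2^jh(X_0))-B(v)\le\frac{2^jR(n_j)}{n_j}\le\frac{2^{pj}\Sigma_n}n.$$

The function $a\mapsto\mathbb EB(v+ah(X_0))$ is convex with its minimum at 0. It follows that $nB/(2^p\Sigma_n)$ satisfies (8), and Proposition 3.1 gives

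$$\mathbb E\|S_n\|\le\mathbb EB(S_n)\le C\Sigma_n.$$

For independent blocks, apply Proposition 3.1 to one block at a time. $\square$

**Proof of Theorem 1.3:** We may assume that all functions in $\mathcal F$ are centered.

We begin with (iii). If $\mathbb E\|T_m\|_{\mathcal F}\le Km^\alpha$ for all $m$, then $R(t)\le Kt^\alpha$ by Jensen's inequality. Hence $\Sigma_n\le Kn^\alpha\sum_j2^{j(1-p/2)}$, and the series converges because $p>2$.

For (i), let $\mathcal F_\delta=\{f-f':f,f'\in\mathcal F,\ \pi((f-f')^2)<\delta^2\}$. We use standard facts from [25, Sections 2.1 and 2.3]. A $\pi$-Donsker class of centered functions is totally bounded in $L^2(\pi)$ and satisfies

$$\sup_mm^{-1/2}\mathbb E\|T_m\|_{\mathcal F}<\infty,\qquad\lim_{\delta\to0}\limsup_{m\to\infty}m^{-1/2}\mathbb E\|T_m\|_{\mathcal F_\delta}=0.$$

Apply Proposition 4.1 to $\mathcal F_\delta$. Dominated convergence in the series defining $\Sigma_n$ gives

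$$\limsup_nn^{-1/2}\mathbb E\|S_n\|_{\mathcal F_\delta}\le C\limsup_mm^{-1/2}\mathbb E\|T_m\|_{\mathcal F_\delta}.$$

So $n^{-1/2}S_n$ is asymptotically equicontinuous. Its finite-dimensional distributions have Gaussian limits by Theorem 1.2 and the Cramér–Wold device. By [25, Theorems 1.5.4 and 1.5.7], this proves (i).

For (ii), write $\|\cdot\|=\|\cdot\|_{\mathcal F}$ and $F=\sup_{f\in\mathcal F}|f|$. We use $C'$ for constants that may depend on $\mathcal F$. The hypothesis has the following standard consequences [17, Chapter 8]:

$$\pi\big(F^2/L(F)\big)<\infty,\qquad\sup_{f\in\mathcal F}\pi(f^2)\le\Lambda^2,\qquad\mathbb E\sup_n\|T_n\|/a_n<\infty.$$

The last one gives $\limsup\mathbb E\|T_n\|/a_n\le\Lambda$. Since $\mathbb Ea_{G(t)}\le C\sqrt{tL(t)}$, dominated convergence yields

$$\limsup_n\Sigma_n/a_n\le C\Lambda. \tag{16}$$

Apply Lemma 2.2 to $N(I)=\sup_f|\sum_{i\in I}f(X_i)|$, with $q=2$, $r=9$ and $t_k=C'a_{2^k}$. Condition (3) follows from Proposition 4.1, (16) and the bound $\psi(t)\le\pi(F^2/L(F))L(t)/t^2$.

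For large $n=2^k$, cut $[1,n]$ into $J$ blocks of length $l=n/J$, where $J\in[\sqrt k,2\sqrt k]$ is a power of two. Let $N^*$ be the maximum of $N(I)$ within one block, and put $\omega(z)=\min(z^8,z)$. Integrating (4) gives

$$\varepsilon_k:=J\,\mathbb E\omega(N^*/a_n)\le C'J^{-3}+C'n\,\pi\big(\omega(F/a_n)\big).$$

Since $\sum_k2^k\omega(F/a_{2^k})\le C(1+F^2/L(F))$, we have $\sum_k\varepsilon_k<\infty$. By Borel–Cantelli, the largest of the $J$ block maxima is a.s. $o(a_n)$.

It remains to bound the partial sums over the odd blocks, and likewise over the even blocks. The joint law of the odd blocks is within $J\beta(l)\le Ck^{1/2-b}$ of the product law in total variation. This error is summable in $k$, so we may treat these blocks as independent.

Replace each block sum by zero if its norm exceeds $a_n$, and then center it. Call the results $\zeta_i$. Outside an event of probability at most $\varepsilon_k$, this changes the partial sums by at most $\varepsilon_ka_n$. By Proposition 4.1 and Theorem 1.2,

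$$\mathbb E\Big\|\sum_i\zeta_i\Big\|\le C\Sigma_n+2\varepsilon_ka_n,\qquad V:=\sup_f\sum_i\mathbb E\zeta_i(f)^2\le Cn\Lambda^2.$$

Also $\sum_i\mathbb E\|\zeta_i\|^8\le C\varepsilon_ka_n^8$. The Fuk–Nagaev inequality of Einmahl and Li [12, Theorem 3.1] for independent centered vectors, applied to finite subclasses, gives

$$\mathbb P\Big(\max_j\Big\|\sum_{i\le j}\zeta_i\Big\|>2\,\mathbb E\Big\|\sum_i\zeta_i\Big\|+t\Big)\le e^{-t^2/(3V)}+Ct^{-8}\sum_i\mathbb E\|\zeta_i\|^8.$$

Take $t=C(\Lambda+\varepsilon)a_n$, with $C$ large and $\varepsilon>0$ arbitrary. The right-hand side is $O(k^{-2}+\varepsilon_k)$. By Borel–Cantelli and (16),

$$\limsup_k\ \max_{s\le2^k}\|S_s\|/a_{2^k}\le C(\Lambda+\varepsilon)\quad\text{a.s.},$$

and (ii) follows. $\square$

## 5 The counterexample

As in Häggström's example [13], the trouble will come from rare runs that carry a common mark. We scatter each run in time, which keeps the maximal correlations small. We also dilute the runs with isolated marks, which keeps the variances bounded. The class $\mathcal F$ then exploits the difference between $L^2$ and $L^{2,1}$ multipliers, as in Ledoux and Talagrand [16].

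We may assume that $\gamma(1)\le1/10$. Given an integer $D$, a *gap* is a random element of $\{1,2,\ldots,\infty\}$ whose hazard rate at $d$ is $\gamma(d)/d$ for $d\le D$, and zero for finite $d>D$. Let $H(d)$ be the probability that a gap exceeds $d$.

A *run* is a finite subset of $\mathbb Z$ obtained from a starting point by adding independent gaps until one is infinite. Its size is geometric with mean $1/H(D)$. This mean tends to infinity with $D$, because $\sum_d\gamma(d)/d=\infty$. Choose $D_1,D_2,\ldots$ so that the corresponding means satisfy $m_{j+1}\ge2m_j$.

For each $j\ge1$, independently at each site, place

- the starting points of a Poisson$(\lambda_j)$ number of runs with $D=D_j$;
- a Poisson$(\nu_j)$ number of one-point sets, where $\nu_j=j^2m_j^2\lambda_j$.

Give each of these sets a mark $(j,\ell)$, with the label $\ell$ chosen independently and uniformly from $\{1,\ldots,Q_j\}$. Let $X_i$ be the multiset of marks of the sets containing $i$. The integers $Q_j$ will be chosen later.

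Now $\beta(n)$ is at most three times the expected number of sets meeting both $(-\infty,0]$ and $[n,\infty)$. The diameter of a run of any fixed type has an exponential tail. We may therefore fix $\lambda_j>0$ so small that $\beta(n)=O(e^{-\sqrt n})$ and $\sum_j\nu_j\le1/2$. Each $X_i$ is then a finite multiset, so the state space is countable.

**Lemma 5.1** *For any choice of the $Q_j$, we have $\rho(n)\le C\gamma(n)$, and every $f\in L^2(\pi)$ obeys the central limit theorem.*

**Proof:** Let $\mu$ be the intensity measure of the Poisson process of marked sets. For $I\subset\mathbb Z$, let $\mathcal H_I\subset L^2(\mu)$ consist of the functions that depend only on the mark and on the intersection with $I$, and vanish when that intersection is empty.

In the Wiener–Itô expansion [15, Chapter 18], a function of $(X_i)_{i\in I}$ has its $k$th kernel in $\mathcal H_I^{\otimes k}$. So the maximal correlation between $(X_i)_{i\in I}$ and $(X_i)_{i\in I'}$ is at most the cosine of the angle between $\mathcal H_I$ and $\mathcal H_{I'}$.

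For $I=\{0\}$ and $I'=\{n\}$, this cosine is at most $\sum_j\nu_j^{-1}\mu(\text{sets of type }j\text{ containing }0\text{ and }n)$. Its sum over $n\ge1$ is at most $\sum_j\lambda_jm_j^2/\nu_j=\sum_jj^{-2}$. Hence $\operatorname{Var}S_n(f)\le Cn\pi(f^2)$. Bounded functions obey the central limit theorem because $\sum_n\beta(n)<\infty$; see [5, Chapter 10]. The variance bound extends this to all of $L^2(\pi)$.

To bound $\rho(n)$, condition a run on its intersection with $(-\infty,0]$, and suppose that its last point there is $-s$. We claim that for every integer $x\ge1$,

$$\mathbb P\big(\text{the run meets }[x,2x)\big)\le C\gamma(x)\frac x{x+s}. \tag{17}$$

If $s\ge x$, the current gap ends before time $2x$ with probability at most $2x\gamma(s)/s$, which suffices.

If $s<x$, the current gap ends in $[x/2,2x)$ with probability at most $C\gamma(x)$. Suppose that it ends before $x/2$. For the run to meet $[x,2x)$, the subsequent gaps preceding the first one longer than $2x$ must have total length more than $x/2$. Their expected total length is at most

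$$\sum_{d\le2x}\gamma(d)\frac{H(d-1)}{H(2x)}\le C\gamma(x)\sum_{d\le2x}\Big(\frac{2x}d\Big)^{1/2}\le Cx\gamma(x).$$

Here we used $\gamma(d)\le(2x/d)^{1/4}\gamma(2x)$ and $H(d-1)/H(2x)\le C(2x/d)^{1/4}$. Markov's inequality completes the proof of (17).

For a marked set, put $v=(n+s)^{-1/2}$ if its last point in $(-\infty,0]$ is $-s$. Put $w=(n+t)^{-1/2}$ if its first point in $[n,\infty)$ is $n+t$. If there is no such point, the corresponding value is 0.

Summing $x^{-1/2}$ times (17) over $x=n,2n,4n,\ldots$ shows that the conditional mean of $w$, given the mark and a nonempty intersection with $(-\infty,0]$, is at most $C\gamma(n)v$. The extra one-point sets only lower this mean. Since $\mu$ is invariant under reflection, the same holds with past and future interchanged. For $\phi\in\mathcal H_{(-\infty,0]}$ and $\phi'\in\mathcal H_{[n,\infty)}$, Cauchy–Schwarz now gives

$$\int|\phi\phi'|\,d\mu\le\Big(\int_{vw>0}\phi^2\frac wv\,d\mu\Big)^{1/2}\Big(\int_{vw>0}\phi'^2\frac vw\,d\mu\Big)^{1/2}\le C\gamma(n)\|\phi\|_{L^2(\mu)}\|\phi'\|_{L^2(\mu)}.\qquad\square$$

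**Proof of Theorem 1.4:** Partition the positive integers into consecutive finite intervals $J_1,J_2,\ldots$ with $\sum_{j\in J_i}1/j\ge4^i$. For each $i$ we choose first $n_i$, and then the $Q_j$ for $j\in J_i$, sufficiently large. For $j\in J_i$ put

$$M_j=\lceil n_i\lambda_j\rceil,\qquad w_j=(M_j\nu_j)^{-1/2}.$$

Let $g_{j,E}(x)$ be the number of marks $(j,\ell)$ in $x$ with $\ell\in E$. Define the finite classes

$$\mathcal F_i=\Big\{\sum_{j\in J_i}w_jg_{j,E_j}:\ |E_j|\le M_j\text{ for all }j\in J_i\Big\},$$

and let $\mathcal F=\bigcup_i2^{-i}\mathcal F_i$.

Consider first $t$ independent observations. The counts $P_\ell$ of the marks $(j,\ell)$ are Poisson with a common mean $\kappa\le2t\nu_j/Q_j\le t/Q_j$. If $t\le\sqrt{Q_j}$, then

$$\mathbb E\max_\ell|P_\ell-\kappa|\le1+\sum_\ell\mathbb EP_\ell(P_\ell-1)\le2.$$

Otherwise, fourth moments bound the same expectation by $(t+3t^2/Q_j)^{1/4}\le3Q_j^{-1/8}\sqrt t$. Using also the bound given by the total number of marks of type $j$, we get

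$$\mathbb E\max_{|E|\le M_j}|T_t(g_{j,E})|\le4\min(t\nu_j,M_j)+3M_jQ_j^{-1/8}\sqrt t.$$

Put $s_j=M_j/\nu_j$. For large $n_i$, we have $s_{j+1}\le s_j/2$ within $J_i$. So for large $Q_j$, and all $t$,

$$t^{-1/2}\,\mathbb E\|T_t\|_{\mathcal F_i}\le1+4\sum_{j\in J_i}\min\big(\sqrt{t/s_j},\sqrt{s_j/t}\big)\le C.$$

Thus, for each $i$, the class $\mathcal F$ is the union of a finite class and a class on which $\sup_tt^{-1/2}\mathbb E\|T_t\|\le C2^{-i}$. It follows that $\mathcal F$ is $\pi$-Donsker.

For the dependent sequence, let $E_j$ be the set of labels of the first $\lfloor M_j/2\rfloor$ runs of type $j$ that start at positive times. Take $n_i$ so large that, with probability at least $1/2$, for every $j\in J_i$ these runs lie in $[1,n_i]$ and have total size at least $M_jm_j/3$. This is possible by the law of large numbers. For large $Q_j$, the centering $n_i\pi(g_{j,E_j})$ is at most $M_jm_j/12$. With probability at least $1/2$ we therefore have

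$$\|S_{n_i}\|_{\mathcal F}\ge\frac{2^{-i}}4\sum_{j\in J_i}w_jM_jm_j\ge\frac{2^{-i}}4\sqrt{n_i}\sum_{j\in J_i}\frac1j\ge2^{i-2}\sqrt{n_i}.$$

Together with Lemma 5.1, this proves the theorem. $\square$

**Remark.** Without (2), even exponential $\rho$-mixing is not enough for Theorem 1.3(i). Take the stationary random walk on an expander of fixed degree with $Q$ vertices, whose nontrivial eigenvalues lie in $[-\frac12,\frac12]$. Let $\mathcal G_l$ consist of the indicators of vertex sets of walks $x_1,\ldots,x_l$. For large $Q$ we have $\|S_l\|_{\mathcal G_l}\ge l/2$.

On the other hand, $\mathbb E\|T_t\|_{\mathcal G_l}\le2\sqrt t$ for all $t$, if $Q$ is large. For $t\le l^4$ this holds because, with probability close to 1, no two sample points are within distance $l$. For $t>l^4$ it follows from the fourth moment bound $l(t+3t^2/Q)^{1/4}$.

Now run independent walks of this kind for $l=16^i$, $i\ge1$. The resulting Markov chain has $\rho(n)\le2^{-n}$. The class $\bigcup_i2^{-i}\mathcal G_{16^i}$ is $\pi$-Donsker, but it is not Donsker for the chain.

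## References

[1] Arcones, M.A. and Yu, B. (1994) Central limit theorems for empirical and U-processes of stationary mixing sequences, *J. Theoret. Probab.* **7**, 47–71.

[2] Berbee, H.C.P. (1979) *Random Walks with Stationary Increments and Renewal Theory*, Mathematisch Centrum, Amsterdam.

[3] Bradley, R.C. (1983) Information regularity and the central limit question, *Rocky Mountain J. Math.* **13**, 77–97.

[4] Bradley, R.C. (1987) The central limit question under ρ-mixing, *Rocky Mountain J. Math.* **17**, 95–114.

[5] Bradley, R.C. (2007) *Introduction to Strong Mixing Conditions*, Kendrick Press.

[6] Chen, X. (1999) Limit theorems for functionals of ergodic Markov chains with general state space, *Mem. Amer. Math. Soc.* **139**, no. 664.

[7] Cogburn, R. (1972) The central limit theorem for Markov processes, *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **2**, 485–512.

[8] Cuny, C. (2017) Invariance principles under the Maxwell–Woodroofe condition in Banach spaces, *Ann. Probab.* **45**, 1578–1611.

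[9] Cuny, C. and Lin, M. (2026) Global central limit theorems for Markov chains with normal transition operators, arXiv:2610.02282.

[10] Deb, N. and Mukherjee, D. (2024) Trade-off between dependence and complexity for nonparametric learning: an empirical process approach, arXiv:2401.08978.

[11] Doukhan, P., Massart, P. and Rio, E. (1995) Invariance principles for absolutely regular empirical processes, *Ann. Inst. H. Poincaré Probab. Statist.* **31**, 393–427.

[12] Einmahl, U. and Li, D. (2008) Characterization of LIL behavior in Banach space, *Trans. Amer. Math. Soc.* **360**, 6677–6693.

[13] Häggström, O. (2005) On the central limit theorem for geometrically ergodic Markov chains, *Probab. Theory Related Fields* **132**, 74–82.

[14] Ibragimov, I.A. (1975) A note on the central limit theorem for dependent random variables, *Theory Probab. Appl.* **20**, 135–141.

[15] Last, G. and Penrose, M. (2017) *Lectures on the Poisson Process*, Cambridge University Press.

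[16] Ledoux, M. and Talagrand, M. (1986) Conditions d'intégrabilité pour les multiplicateurs dans le TLC banachique, *Ann. Probab.* **14**, 916–921.

[17] Ledoux, M. and Talagrand, M. (1991) *Probability in Banach Spaces*, Springer.

[18] Levental, S. (1988) Uniform limit theorems for Harris recurrent Markov chains, *Probab. Theory Related Fields* **80**, 101–118.

[19] Nobel, A. and Dembo, A. (1993) A note on uniform laws of averages for dependent processes, *Statist. Probab. Lett.* **17**, 169–172.

[20] Nummelin, E. and Tuominen, P. (1982) Geometric ergodicity of Harris recurrent Markov chains with applications to renewal theory, *Stochastic Process. Appl.* **12**, 187–202.

[21] Peligrad, M. (1985) An invariance principle for φ-mixing sequences, *Ann. Probab.* **13**, 1304–1313.

[22] Roberts, G.O. and Rosenthal, J.S. (1997) Geometric ergodicity and hybrid Markov chains, *Electron. Comm. Probab.* **2**, 13–25.

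[23] Shao, Q.-M. (1995) Maximal inequalities for partial sums of ρ-mixing sequences, *Ann. Probab.* **23**, 948–965.

[24] Shao, Q.-M. and Yu, H. (1996) Weak convergence for weighted empirical processes of dependent sequences, *Ann. Probab.* **24**, 2098–2127.

[25] van der Vaart, A.W. and Wellner, J.A. (1996) *Weak Convergence and Empirical Processes*, Springer.
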